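# Dynamical Isometry of ReLUs by Gaussian Parameter Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamical isometry requires all singular values of a network's input-output Jacobian to be close to one. Both ReLUs and Gaussian weights are known to obstruct it. Burkholz and Dubatovka removed the first obstruction by sharing parameters between mirrored neurons, but needed orthogonal weights for the second. We ask whether sharing can remove the second as well. Allowing any zero mean Gaussian distribution within each layer, we determine the smallest achievable distortion, up to constant factors, for every dimension $d$ and depth. The answer is arithmetic: the distortion can vanish only if $d$ is divisible by a growing power of two. When $d$ is a power of two, mirrored networks can be isometric exactly at depths $o(\log d)$, bias-free networks of width $N$ exactly at depths $o(N)$, and networks with biases at every depth. The last two use ReLUs to control their own gain and need a width only slightly above $2d$.

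## 1 Introduction

How well a deep network trains depends on the random state from which it starts. The classical prescriptions draw independent weights with a variance that keeps the expected squared signal constant [10, 12]. A stronger demand is dynamical isometry, under which no direction of the signal or the gradient is amplified or lost [20, 17].

Random matrix theory has identified two obstacles to it [17, 18]. The first is the ReLU, which switches off half of the neurons. The second is the Gaussian distribution: with independent weights, the variance of the Jacobian spectrum grows at least linearly in the depth, whatever the activation function. Burkholz and Dubatovka [6], building on [23, 3], overcome the first obstacle by parameter sharing. They pair each neuron with its mirror image, so that the initial network computes a product of submatrices. Their Gaussian submatrix (GSM) initialization still faces the second obstacle, and they reach isometry only with orthogonal submatrices. Later exact schemes also rely on orthogonal or deterministic weights [5, 9]. For independent weights, gradient fluctuations at finite width are well understood [11], and weak Gaussian correlations are known to leave the large width limit of the Jacobian norm unchanged [7].

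Sharing, however, is the strongest form of correlation, and the mirror is only one way to share. In this article, we ask whether some sharing pattern overcomes the second obstacle too, and up to which depth. We optimize over all covariances of the parameters within a layer and obtain matching upper and lower bounds, without taking any limit.

We find three restrictions. A topological one applies to every activation function and depends on the power of two that divides the dimension. A second comes from scale invariance and limits the depth of every network without biases. A third limits mirrored networks to logarithmic depth. We then construct ensembles that meet these bounds. In particular, a plain ReLU network with zero mean Gaussian parameters can be dynamically isometric uniformly in its depth.

## 2 Signal propagation with shared Gaussian parameters

### 2.1 Background and notation

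We consider networks
$$\mathbf h^{(l)}=W^{(l)}\mathbf x^{(l-1)}+\mathbf b^{(l)},\qquad \mathbf x^{(l)}=\phi(\mathbf h^{(l)}),\qquad l=1,\dots,L.$$
The input $\mathbf x^{(0)}$ and the output $\mathbf h^{(L)}$ lie in $\mathbb R^d$, and each hidden layer has at most $N$ neurons.

In a *Gaussian ensemble*, the layers are independent, and the entries of $(W^{(l)},\mathbf b^{(l)})$ are jointly normal with zero mean. Their covariance is arbitrary. It may be degenerate and may depend on $l$. This covers weight tying, sparsity patterns and convolutions.

The Jacobian is $J=W^{(L)}D^{(L-1)}\cdots D^{(1)}W^{(1)}$, where $D^{(l)}=\operatorname{diag}\phi'(\mathbf h^{(l)})$. For the ReLU $\phi(t)=t_+=\max\{t,0\}$, we set $\phi'(0)=1/2$. The *distortion* of a square matrix with singular values $s_i$ is
$$\Delta(J)=\max_i|\log s_i^2|\in[0,\infty].$$
For a class of ensembles, we define
$$\mathcal E=\inf_{\text{ensembles}}\ \sup_{|\mathbf x^{(0)}|=1}\ \mathbb E\min\{1,\Delta(J)\}.$$
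Thus $\mathcal E\to0$ means that all singular values can be made to converge to one in probability.

We write $\mathcal E_{\rm all}$ for the class of all Gaussian ReLU ensembles with given $d,L,N$, and $\mathcal E_{\rm nobias}$ for those with zero biases. Finally, $\mathcal E_{\rm mirror}$ refers to the scheme of [6], with width $2d$, zero biases and
$$W^{(l)}=\begin{bmatrix}W_0^{(l)}&-W_0^{(l)}\\-W_0^{(l)}&W_0^{(l)}\end{bmatrix}.$$
The first layer keeps only the first block column, and the last layer only the first block row. Since $\phi(t)-\phi(-t)=t$, we have $J=W_0^{(L)}\cdots W_0^{(1)}$. GSM gives $W_0^{(l)}$ independent entries, whereas we allow any zero mean Gaussian $d\times d$ matrix.

The answer involves the *Hurwitz–Radon number*. If $2^\nu$ is the largest power of two dividing $d$, and $\nu=4i+j$ with $0\le j\le3$, then
$$\rho(d)=8i+2^j,\qquad\text{so that}\qquad 2\nu\le\rho(d)\le2\nu+2.$$
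We use two classical facts about it.

- **Hurwitz and Radon** [24]. There exist $\rho(d)$ real $d\times d$ matrices with $A_a^TA_b+A_b^TA_a=2\delta_{ab}I$.
- **Adams** [1, 2]. Any $\rho(d)+1$ real $d\times d$ matrices have a nontrivial real linear combination that is singular.

**Theorem 1.** *Fix $\alpha>0$. For all $d,L\ge1$ and $N\ge(2+\alpha)d$,*
$$\mathcal E_{\rm all}\asymp\frac1{\sqrt{\rho(d)}},\tag{1}$$
$$\mathcal E_{\rm nobias}\asymp\min\left\{1,\ \frac1{\sqrt{\rho(d)}}+\sqrt{\frac LN}\right\},\tag{2}$$
$$\mathcal E_{\rm mirror}\asymp\min\left\{1,\ \sqrt{\frac{\log(2L)}{\rho(d)}}+\sqrt{\frac L{\log(2d)}}\right\}.\tag{3}$$
*The implied constants are absolute, except in the upper bounds of (1) and (2), where they depend on $\alpha$.*

The width assumption is nearly minimal. For a generic input, sign symmetry shows that with probability at least $1/2$, at most half of the first hidden layer contributes to $J$. If $N<2d$, then $J$ is singular on this event.

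Props. 2–4 give the lower bounds, which hold at each unit input, and Props. 5 and 6 give the upper bounds. All proofs are deferred to the supplementary material. Throughout, $c$ and $C$ are positive absolute constants.

### 2.2 General activation functions

Conditional on the earlier layers, $J$ is a linear function $J(\mathbf g)$ of the standard normal vector $\mathbf g$ that generates the last layer. If $d$ is odd, then $\det J(-\mathbf g)=-\det J(\mathbf g)$. The singular matrices therefore cut the Gaussian space in half, and a typical $\mathbf g$ cannot be far from them. Adams' theorem extends this observation to all dimensions.

**Proposition 2.** *For every Gaussian ensemble, with any activation function and any hidden widths, and for $0<\delta\le1$,*
$$\mathbb P(\Delta(J)>\delta)\ge c\,e^{-C\delta^2\rho(d)}.$$

The choice $\delta=\rho(d)^{-1/2}$ gives the lower bound in (1) and the first term in (2). The case $L=1$ is a statement about an arbitrary zero mean Gaussian square matrix, which we also use below.

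### 2.3 ReLUs with zero biases

Both the He initialization and the schemes of [6] set the biases to zero. Such a network has no absolute scale against which it could detect a drift of its signal.

**Proposition 3.** *For every Gaussian ReLU ensemble with zero biases and $N\ge d$, and every unit input,*
$$\mathbb P\left(\Delta(J)\ge\sqrt{L/(2N)}\right)\ge\tfrac14.$$

The depth scale $L\sim N$ is familiar for independent weights [11]. Prop. 3 shows that no sharing pattern improves on it. The proof adapts the relative entropy argument against continuous symmetry breaking [8].

Mirrored networks fail much earlier.

**Proposition 4.** *Every mirrored Gaussian ensemble satisfies*
$$\mathbb P\left(\Delta(J)>c\min\left\{1,\sqrt{\frac{\log(2L)}{\rho(d)}}+\sqrt{\frac L{\log(2d)}}\right\}\right)\ge c.$$

The first term comes from the worst of the $L$ layers. The second comes from a small distortion of the whole spectrum that every layer contributes. The main difficulty is that different layers may have different covariances, so that one layer can undo part of another. We use the nonpositive curvature of the space of positive definite matrices to show that the random part of the distortion accumulates nevertheless.

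## 3 Alternative initializations with shared Gaussian parameters

Our building block is the *Hurwitz–Radon (HR) matrix* of size $m$. With $n=\rho(m)$, matrices $A_a$ as in Sec. 2.1, and independent standard normals $g_a$, it is
$$H=\frac1{\sqrt n}\sum_{a=1}^ng_aA_a,\qquad\text{so that}\qquad H^TH=\chi I,\quad \chi=\frac1n\sum_{a=1}^ng_a^2.$$
For $m=2$ and $m=4$, this is multiplication by a Gaussian complex number or quaternion, a sharing pattern already used in neural networks [16]. All singular values of $H$ coincide, and only their common size fluctuates.

### 3.1 Mirrored networks

If $d$ is a power of two, taking each $W_0^{(l)}$ to be an HR matrix attains (3). For other $d$, we confine the arithmetic obstruction to a small block and move this block from layer to layer.

Let $L\le\sqrt d$. Let $m$ be the largest power of two with $m\le\sqrt d$, and write $d=am+b$ with $0\le b<m$. Then $a\ge L$. Draw independent HR matrices $H_l$ of size $m$ and $H_l'$ of size $b$, omitting the latter if $b=0$. Set
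$$W_0^{(l)}=\operatorname{diag}(\underbrace{H_l,\dots,H_l}_{l-1},\,H_l',\,\underbrace{H_l,\dots,H_l}_{a-l+1}).$$

**Proposition 5.** *This ensemble satisfies*
$$\mathbb E\min\{1,\Delta(J)\}\le C\left(\sqrt{\log(2L)/\rho(d)}+\sqrt{L/\log(2d)}\right).$$

For $L>\sqrt d$, the upper bound in (3) is trivial.

### 3.2 Networks that control their gain

A product of HR matrices fails only because its scale performs a random walk. We let the network measure this scale on a pilot signal and correct it. The correction has to act on the Jacobian, although every weight has a random sign.

Call a fixed linear function of $\mathbf x^{(l)}$ a *register* of layer $l$. If biases are allowed, the constant $1$ is a register too. Any expression that is bilinear in fresh standard normals and in registers of layer $l-1$ is an admissible pre-activation in layer $l$. A mirrored pair of neurons with pre-activations $\pm h$ provides the two registers $h$ and $|h|$. Below, $g,g_j$ and $\mathbf w_j$ denote standard normal scalars and vectors, drawn afresh for each layer and each task.

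Let $2^\nu\ge4$ be the largest power of two dividing $d$. Put $m=2^{\lfloor\nu/2\rfloor}\le\sqrt d$ and $n=\rho(m)\ge\rho(d)/4$. The construction has integer parameters $k,K$ and real parameters $\kappa,M>0$.

**Reference.** With biases, we set $r_l=1$. Without biases, $K$ mirrored pairs per layer provide
$$r_1=\frac{\sqrt{\pi/2}}K\sum_{j=1}^K|\langle\mathbf w_j,\mathbf x^{(0)}\rangle|,\qquad r_l=\frac{\sqrt{\pi/2}}K\sum_{j=1}^K|g_jr_{l-1}|.$$

**Signal and pilot.** The register $\mathbf z_l=(\mathbf u_l,\mathbf p_l)\in\mathbb R^d\times\mathbb R^m$ consists of blocks of $m$ coordinates. We split these blocks into $k$ groups, each with at most $d/k+2m$ coordinates. Each layer has one HR matrix $H_l$ of size $m$, which acts on every block.

We start from $\mathbf z_1=(H_1\mathbf x^{(0)},r_1\mathbf e_1)$. In each later hidden layer, mirrored pairs provide $H_l\mathbf z_{l-1}$. This is $\mathbf z_l$, except on the group that is adjusted in step 3 below.

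**Control.** After layer $l=1$, the hidden layers are organized in rounds of length $T=k+2$. A round that starts after layer $l$ has three steps.

1. *Measure.* Layer $l+1$ uses $n$ pairs to provide $q=\frac{\sqrt{\pi/2}}n\sum_{j=1}^n|\langle\mathbf w_j,\mathbf p_l\rangle|$.

2. *Compare.* Write $r=r_{l+1}$. Layer $l+2$ has pairs for $gq$, $gr$ and $g(q-r)$, with one shared $g$. Since $q,r\ge0$, linear combinations of their absolute values give the registers
$$t=|g|(q-r)_+,\qquad t'=|g|(r-q)_+.$$

3. *Adjust.* Each of the next $k$ layers treats one group. It passes on $t,t'$ as $|gt|,|gt'|$, and it sets $s=Mg(t+t')$ and $s'=Mg(t-t')$. Let $\mathbf v$ be the group's part of the signal after multiplication by the layer's HR matrix. Additional neurons provide the register
$$\tilde{\mathbf v}=\phi(\mathbf v+s\mathbf 1)-\phi(\mathbf v+s'\mathbf 1)-\big(\phi(s)-\phi(s')\big)\mathbf 1.\tag{4}$$
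On this group, the new value of $\mathbf z$ is
$$e^{-\kappa/2}\left(\mathbf v+\sqrt{e^{2\kappa}-1}\,\Omega\tilde{\mathbf v}\right),\tag{5}$$
where $\Omega$ is a fixed skew-symmetric orthogonal $m\times m$ matrix acting on every block.

The last round is cut off after layer $L-1$, and the output is $\mathbf h^{(L)}=H_L\mathbf u_{L-1}$.

To see the mechanism, suppose that $M$ is so large that $|s|>|\mathbf v|$. If $q>r$, then $s'=s$ and $\tilde{\mathbf v}=0$, so (5) multiplies squared lengths by $e^{-\kappa}$. If $q<r$, then $s'=-s$ and $\tilde{\mathbf v}=\pm\mathbf v$. The sign is random, but $\Omega\mathbf v$ is orthogonal to $\mathbf v$, so (5) multiplies squared lengths by $e^\kappa$ for either sign.

**Proposition 6.** *For each $\alpha>0$ there are $\nu_0$ and $C_\alpha$ with the following property. If $\nu\ge\nu_0$, $N\ge(2+\alpha)d$ and $L\ge2$, the parameters can be chosen so that the network has width at most $N$ and, for every unit input,*
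$$\mathbb E\min\{1,\Delta(J)\}\le\begin{cases}C_\alpha\,\rho(d)^{-1/2}&\text{with biases,}\\ C_\alpha\big(\rho(d)^{-1/2}+\sqrt{L/N}\big)&\text{without biases.}\end{cases}$$

For $\nu<\nu_0$, the upper bounds in (1) and (2) are trivial. For $L=1$, one HR matrix attains them. This completes Theorem 1.

## 4 Comparison of the initialization schemes

Theorem 1 gives the following necessary and sufficient conditions for dynamical isometry along a sequence of architectures.

| Class | Width | Condition | If $d\to\infty$ through powers of two |
|---|---|---|---|
| Mirrored | $2d$ | $\log(2L)=o(\rho(d))$ and $L=o(\log d)$ | $L=o(\log d)$ |
| Zero biases | $N\ge(2+\alpha)d$ | $\rho(d)\to\infty$ and $L=o(N)$ | $L=o(N)$ |
| With biases | $N\ge(2+\alpha)d$ | $\rho(d)\to\infty$ | every $L$ |

The arithmetic is visible at ordinary sizes. The widths $100$, $300$ and $500$ used in [6] all have $\rho(N/2)=2$, while width $256$ has $\rho(N/2)=16$. With one HR submatrix per layer, the squared singular values of $J$ have mean one and variance $(1+2/\rho(d))^L-1$. For a single layer of width $256$, this variance is $1/8$, compared with about $1$ for GSM.

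## 5 Discussion

We have determined how close zero mean Gaussian ReLU networks can come to dynamical isometry. The known negative results depend on the independence of the weights. Once parameters may be shared, the only universal obstruction is arithmetic, and it does not grow with the depth. Increasing $d$ by less than $\sqrt d$ always makes $\rho(d)$ of order $\log d$. The biases, which the usual ReLU prescriptions set to zero, turn out to be necessary for isometry at unbounded depth.

Our results concern the initial state only, and we make no claim about training. The best distortion decays slowly in $d$, and the gain control uses weights of very large variance. Orthogonal submatrices remain the simpler choice when they are available.

We have not determined the best constants in Theorem 1. We also leave open the depth limit of mirrored networks with hidden width above $2d$. For these, Prop. 3 still applies, but the proof of Prop. 4 does not, since it needs square submatrices.

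# Supplementary material

For a $j\times j$ matrix, $\|A\|_2^2=\operatorname{tr}(A^TA)/j$, and $\|A\|_\infty$ is the operator norm. We write $\{A,B\}=AB+BA$. We use three standard facts [14].

- A $\lambda$-Lipschitz function of a standard normal vector is $\lambda$-sub-Gaussian around its mean.
- A centered process on the unit sphere of $\mathbb R^k$ with $|u-u'|$-sub-Gaussian increments has expected supremum at most $C\sqrt k$. This is Dudley's bound.
- A nonnegative Gaussian polynomial $Z$ of degree at most four satisfies $\mathbb EZ^2\le C(\mathbb EZ)^2$. By the Paley–Zygmund inequality, $\mathbb P(Z\ge\mathbb EZ/2)\ge c$.

## A. Proof of Proposition 2

Condition on the first $L-1$ layers, so that $J=J(\mathbf g)$ is linear in a standard normal vector $\mathbf g$. Let $f$ be the Euclidean distance to the nonempty closed set $\{\mathbf g:\det J(\mathbf g)=0\}$.

*Step 1: singular matrices are nearby.* Let $G$ have $k=\rho(d)+1$ independent columns distributed as $\mathbf g$. By Adams' theorem, $\min_{|u|=1}f(Gu)=0$ for every value of $G$. Hence the centered process $X_u=\mathbb Ef(\mathbf g)-f(Gu)$ has supremum $\mathbb Ef(\mathbf g)$.

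We bound its increments as in [21]. For unit vectors $u,u'$, the vectors $a=(u+u')/2$ and $b=(u-u')/2$ are orthogonal, so $Ga$ and $Gb$ are independent. Given $Ga$, the increment $f(Ga+Gb)-f(Ga-Gb)$ is an odd, $|u-u'|$-Lipschitz function of the standard normal vector $Gb/|b|$. It is therefore $|u-u'|$-sub-Gaussian. Dudley's bound gives $\mathbb Ef(\mathbf g)\le C\sqrt k$. By Markov's inequality, $\mathbb P(f(\mathbf g)\le R)\ge1/2$ for some $R=C\sqrt{\rho(d)}$.

*Step 2: this forces fluctuations.* Let $p=\mathbb P(\Delta(J)>\delta)$. We may assume $p\le1/4$. Then, with probability at least $1/4$, both $f(\mathbf g)\le R$ and $\Delta(J(\mathbf g))\le\delta$.

Fix such a $\mathbf g$. There are $\mathbf a$ with $|\mathbf a|\le R$ and a unit vector $v$ such that $J(\mathbf g-\mathbf a)v=0$. Thus
$$\langle J(\mathbf g)v,J(\mathbf a)v\rangle=|J(\mathbf g)v|^2\ge e^{-1}.$$
The linear functional $\ell(\mathbf g')=\langle J(\mathbf g)v,J(\mathbf g')v\rangle$ consequently has norm at least $1/(eR)$.

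Let $\mathbf g'$ be an independent standard normal vector, and put $\mathbf g_\pm=(\mathbf g\pm\mathbf g')/\sqrt2$. Then
$$|J(\mathbf g_+)v|^2-|J(\mathbf g_-)v|^2=2\ell(\mathbf g').$$
If both matrices $J(\mathbf g_\pm)$ have distortion at most $\delta$, the left side has absolute value at most $e^\delta-e^{-\delta}\le4\delta$. Unconditionally, each of $\mathbf g_\pm$ is standard normal. Integrating over $\mathbf g$ therefore gives, for a standard normal scalar $g$,
$$2p\ge\tfrac14\,\mathbb P(|g|>2eR\delta)\ge c\,e^{-C\delta^2\rho(d)}.\qquad\square$$

## B. Proof of Proposition 3

Compare the ensemble with the one in which all weights are multiplied by $e^\beta$, where $\beta=(2LN)^{-1/2}$. In both, $(\mathbf h^{(l)})_{l\le L}$ is a Markov chain. From any given state, the two transition laws are $\mathcal N(0,\Sigma)$ and $\mathcal N(0,e^{2\beta}\Sigma)$ for some $\Sigma$ of rank at most $N$. Their relative entropy is
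$$\tfrac12\operatorname{rank}(\Sigma)\,(e^{-2\beta}-1+2\beta)\le N\beta^2.$$
By the chain rule and Pinsker's inequality, the laws of the two chains are within total variation distance $\sqrt{LN\beta^2/2}=1/2$.

Put $Y=\log|\mathbf h^{(L)}|^2$ and $a=L\beta=\sqrt{L/(2N)}$. By homogeneity of the ReLU, the rescaling replaces $Y$ by $Y+2a$. Hence
$$\mathbb P(|Y|<a)\le\mathbb P(|Y+2a|<a)+\tfrac12\le\tfrac32-\mathbb P(|Y|<a),$$
so that $\mathbb P(|Y|\ge a)\ge1/4$. Finally, $\phi(t)=\phi'(t)t$ gives $\mathbf h^{(L)}=J\mathbf x^{(0)}$, and thus $|Y|\le\Delta(J)$. $\square$

## C. Proof of Proposition 4

We need two auxiliary lemmas, for which we claim no priority. The first is a dimension bound for approximately anticommuting matrices, of the kind studied in [15, 25, 19]. We prove the form that we need, using the convexity step behind the energy-entropy balance inequality [22].

**Lemma 7.** *Every zero mean Gaussian $d\times d$ matrix $Y$ satisfies $\mathbb E\|Y^TY-I\|_2^2\ge1/\log_2(4d)$.*

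*Proof.* Write $Y=\sum_ag_aA_a$ with arbitrary matrices $A_a$, and put
$$S_a=\begin{bmatrix}0&A_a\\A_a^T&0\end{bmatrix},\qquad v=\sum_a\|S_a\|_2^2,\qquad\gamma=\frac12\sum_{a,b}\|\{S_a,S_b\}\|_2^2.$$
The matrix $X=\sum_ag_aS_a$ satisfies $X^2=YY^T\oplus Y^TY$ and $\mathbb E\|X^2-\mathbb EX^2\|_2^2=\gamma$. Hence
$$\mathbb E\|Y^TY-I\|_2^2\ge\gamma+(v-1)^2.$$
It suffices to prove $\gamma\ge v^2/\log_2(2d)$ and then to minimize over $v$. By scaling, we may take $v=1$.

*An evolution with two generators.* Let $\mathcal H$ be the space of real $2d\times2d$ matrices with norm $\|\cdot\|_2$, and let $\Gamma=I\oplus(-I)$. Define operators on $\mathcal H$ by
$$\mathsf U_aZ=S_aZ,\qquad\mathsf V_aZ=\Gamma Z\Gamma S_a.$$
The operator $\mathsf U_a$ is symmetric. Since $\Gamma S_a=-S_a\Gamma$, the operator $\mathsf V_a$ is skew-symmetric and $\mathsf U_a\mathsf V_b=-\mathsf V_b\mathsf U_a$ for all $a,b$. Moreover, $\mathsf U_aI=\mathsf V_aI=S_a$ and $\mathsf V_a^T\mathsf V_aZ=ZS_a^2$.

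For operators on $\mathcal H$, put $\mathcal D_{\mathsf B}(\omega)=\mathsf B\omega\mathsf B^T-\frac12\{\mathsf B^T\mathsf B,\omega\}$. Sums of such maps generate semigroups that preserve trace and positivity. Let $\mathcal U=\sum_a\mathcal D_{\mathsf U_a}$ and $\mathcal V=\sum_a\mathcal D_{\mathsf V_a}$. By the relations above, $\mathcal U$ and $\mathcal V$ commute, both annihilate the identity operator, and they agree on the projection $\Pi$ onto $I\in\mathcal H$.

For $0<\beta<1$, set
$$\omega_t=e^{t\mathcal U}\left((1-\beta)\Pi+\beta\,\mathrm{Id}/(2d)^2\right).$$
This operator is positive definite with trace one, and $\dot\omega_t=\mathcal U\omega_t=\mathcal V\omega_t$. Averaging the two expressions gives
$$\dot\omega_t=\sum_a(\mathcal D_{\mathsf C_a}+\mathcal D_{\mathsf C_a^T})\,\omega_t,\qquad\mathsf C_a=\tfrac12(\mathsf U_a-\mathsf V_a).\tag{6}$$

*Second moments.* The operator $\mathsf V_a^T\mathsf V_a$ commutes with every $\mathsf U_b$, and $\mathsf U_a^2$ commutes with every $\mathsf V_b$. Their traces against $\omega_t$ are therefore constant in $t$, and both equal $\|S_a\|_2^2$. With $Q(t)=\sum_a\operatorname{tr}(\omega_t\mathsf U_a\mathsf V_a)$, we obtain
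$$\sum_a\operatorname{tr}(\omega_t\mathsf C_a\mathsf C_a^T)=\frac{1+Q}2,\qquad\sum_a\operatorname{tr}(\omega_t\mathsf C_a^T\mathsf C_a)=\frac{1-Q}2.\tag{7}$$

Let $\mathsf U_Z$ be left multiplication by $Z$, and let $\mathcal KZ=\frac12\sum_b\{S_b,\{S_b,Z\}\}$. The operator $\mathcal K$ is symmetric, and $\sum_a\langle S_a,\mathcal KS_a\rangle=\gamma$. Anticommutation gives $\mathcal U(\mathsf U_Z\mathsf V_a)=-\mathsf U_{\mathcal KZ}\mathsf V_a$ and $\operatorname{tr}(\mathsf U_a\mathsf V_a)=0$. Since $\mathcal U$ is self-adjoint, Jensen's inequality yields
$$Q(t)=(1-\beta)\sum_a\langle S_a,e^{-t\mathcal K}S_a\rangle\ge(1-\beta)e^{-\gamma t}.$$

*Entropy.* Work in an orthonormal eigenbasis of $\omega_t$, with eigenvalues $p_i$. By (6),
$$-\frac{d}{dt}\operatorname{tr}(\omega_t\log\omega_t)=\sum_{a,i,j}(\mathsf C_a)_{ij}^2\,(p_i-p_j)\log\frac{p_i}{p_j}\ge Q\log\frac{1+Q}{1-Q}.$$
The inequality follows from (7), because $(x-y)\log(x/y)$ is convex and homogeneous of degree one. The entropy stays in $[0,2\log(2d)]$, and the right side increases in $Q\in[0,1)$. Integrating over $t\ge0$ shows that $\gamma>0$. Letting $\beta\to0$ then gives
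$$2\log(2d)\ge\frac1\gamma\int_0^1\log\frac{1+x}{1-x}\,dx=\frac{2\log2}\gamma.\qquad\square$$

The second lemma is a variant of the inequalities of Ottaviani and Hoffmann-Jørgensen [14]. It uses only $\Delta(AB)\le\Delta(A)+\Delta(B)$ and $\Delta(A^{-1})=\Delta(A)$.

**Lemma 8.** *Let $J=W_L\cdots W_1$, where the factors are independent and each is uniform on at most two invertible matrices. If $\mathbb P(\Delta(J)>\delta)\le1/8$, then $\mathbb E\Delta(J)^2\le16\delta^2$.*

*Proof.* For $0<l<L$, some value $B_l$ of $W_L\cdots W_{l+1}$ satisfies $\mathbb P(\Delta(B_lW_l\cdots W_1)>\delta)\le1/8$. Put $B_0=B_L=I$ and replace $W_l$ by $B_lW_lB_{l-1}^{-1}$. This leaves $J$ unchanged, and now every partial product $J_l=W_l\cdots W_1$ satisfies $\mathbb P(\Delta(J_l)>\delta)\le1/8$.

It follows that $W_l=J_lJ_{l-1}^{-1}$ has distortion at most $2\delta$ with probability at least $3/4$. Each of its values has probability at least $1/2$, so this bound holds surely.

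Fix $j$, and let $\tau$ be the largest $l\le j$ with $\Delta(W_j\cdots W_l)>2\delta$, if there is one. The events $\{\tau=l\}$ and $\{\Delta(J_{l-1})\le\delta\}$ are independent, and together they imply $\Delta(J_j)>\delta$. Summing over $l$ gives $\mathbb P(\tau\text{ exists})\le1/7$.

Now read the factors of $J$ from the left, and close a segment as soon as its product has distortion above $2\delta$. Each closed segment has distortion at most $4\delta$, and the remainder has distortion at most $2\delta$. By independence, the number $\sigma$ of closed segments satisfies $\mathbb P(\sigma\ge i)\le7^{-i}$. Hence $\mathbb E\Delta(J)^2\le\delta^2\,\mathbb E(4\sigma+2)^2\le16\delta^2$. $\square$

*Proof of Proposition 4.* Write $W_l=W_0^{(l)}$. Its determinant is a Gaussian polynomial, so $W_l$ is either almost surely singular or almost surely invertible. In the first case $\Delta(J)=\infty$, so we assume the second for all $l$.

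For positive definite matrices and $p\in\{2,\infty\}$, let $d_p(A,B)=\|\log(A^{-1/2}BA^{-1/2})\|_p$. Both are metrics and are invariant under $A\mapsto W\cdot A:=WAW^T$. The matrix geometric mean $A\#B$ satisfies
$$\tfrac12d_2(Z,A)^2+\tfrac12d_2(Z,B)^2\ge d_2(Z,A\#B)^2+\tfrac14d_2(A,B)^2,\tag{8}$$
$$\tfrac12d_\infty(Z,A)+\tfrac12d_\infty(Z,B)\ge\max\left\{d_\infty(Z,A\#B),\ \tfrac12d_\infty(A,B)\right\}.\tag{9}$$
Inequality (8) is the semiparallelogram law [4, Ch. 6]. Inequality (9) follows from the triangle inequality, the monotonicity of $\#$ in both arguments [4, Ch. 4], and $(aZ)\#(bZ)=\sqrt{ab}\,Z$.

*Accumulation.* Generate $W_l$ by drawing two independent copies $W_l^\pm$ and choosing one with a fair coin. In analogy with iterated barycenters [26], define
$$O_0=I,\qquad O_l=(W_l^+\cdot O_{l-1})\,\#\,(W_l^-\cdot O_{l-1}).$$
Put $\xi_{p,l}=\frac12d_p(W_l^+\cdot O_{l-1},W_l^-\cdot O_{l-1})$. None of these quantities depends on the coins.

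Condition on all the pairs $W_l^\pm$, and let $R_{p,l}=d_p(I,(W_L\cdots W_{l+1})\cdot O_l)$. Apply (8) and (9) with $Z=(W_L\cdots W_{l+1})^{-1}\cdot I$, which is independent of the $l$-th coin. Averaging over the coins gives
$$\mathbb ER_{2,l-1}^2\ge\mathbb ER_{2,l}^2+\xi_{2,l}^2,\qquad\mathbb ER_{\infty,l-1}\ge\max\{\mathbb ER_{\infty,l},\ \xi_{\infty,l}\}.$$
Since $R_{2,0}\le R_{\infty,0}=\Delta(J)$, we conclude that
$$\mathbb E[\Delta(J)^2\mid\text{pairs}]\ge\Xi^2,\qquad\text{where}\quad\Xi^2=\max\Big\{\sum_l\xi_{2,l}^2,\ \max_l\xi_{\infty,l}^2\Big\}.$$
Whenever $\Xi>0$, Lemma 8 then implies
$$\mathbb P(\Delta(J)>\Xi/5\mid\text{pairs})>1/8.\tag{10}$$

*Size of $\Xi$.* We have $2\xi_{p,l}=\|\log Y_l^TY_l\|_p$, where
$$Y_l=(W_l^-\cdot O_{l-1})^{-1/2}\,W_l^+\,O_{l-1}^{1/2}.$$
Conditional on the earlier pairs and on $W_l^-$, this is a zero mean Gaussian matrix.

Let $c_1,C_1$ be the constants of Prop. 2, and put $\delta^2=\min\{1,\log(2L)/(C_1\rho(d))\}$. Each event $\{\Delta(Y_l)>\delta\}$ has conditional probability at least $c_1/(2L)$. Thus $\mathbb P(\Xi>\delta/2)\ge1-e^{-c_1/2}$.

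By Lemma 7 and the Paley–Zygmund bound, each event
$$\|Y_l^TY_l-I\|_2^2\ge\frac1{2\log_2(4d)}$$
has probability at least an absolute constant $c_2$. With probability at least $c_2/2$, at least $c_2L/2$ of these events occur. Suppose that they do. If some $\Delta(Y_l)>1$, then $\Xi>1/2$. Otherwise, the inequality $|x-1|\le2|\log x|$ for $|\log x|\le1$ gives $\sum_l\xi_{2,l}^2\ge cL/\log(2d)$. In both cases $\Xi\ge c\min\{1,\sqrt{L/\log(2d)}\}$.

Combining the larger of the two lower bounds on $\Xi$ with (10) proves the proposition. $\square$

## D. Proof of Proposition 5

We first record estimates that are also used in Sec. E. Let $\theta$ be the average of $j$ independent copies of $g^2$, or of $\sqrt{\pi/2}\,|g|$. Let $\Theta$ be a product of at most $L$ independent copies of $\theta$. Then
$$\mathbb E\min\{1,|\log\Theta|\}\le C\sqrt{L/j},\qquad\mathbb E\log^2\theta\le C/j.\tag{11}$$
The first bound is trivial for $L>j$. Otherwise, it follows from $\min\{1,|\log x|\}\le2|x-1|$ and $\mathbb E(\Theta-1)^2\le(1+2/j)^L-1$.

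For the second bound, use $|\log\theta|\le2|\theta-1|$ on $\{\theta\ge1/2\}$. The complement has probability at most $C/j^2$, by the fourth moment of $\theta-1$. On it, concavity bounds $|\log\theta|$ by the average absolute logarithm of the summands, which has a bounded fourth moment. The Cauchy–Schwarz inequality completes the proof of (11).

Now write $H_l^TH_l=\chi_lI$ and $H_l'^TH_l'=\chi_l'I$. Let $P_0=I$ and $P_l=\chi_l^{-1}W_0^{(l)}P_{l-1}W_0^{(l)T}$. Suppose that $P_{l-1}=P'\oplus I$, with $P'$ of size $(l-1)m$. The position of the block $H_l'$ then gives
$$P_l=OP'O^T\oplus(\chi_l'/\chi_l)I_b\oplus I$$
for an orthogonal matrix $O$. Since $b<m$, the same supposition holds for $P_l$.

By induction, every eigenvalue of $P_L=JJ^T/\prod_l\chi_l$ equals $1$ or one of the ratios $\chi_l'/\chi_l$. Therefore
$$\Delta(J)\le\Big|\log\prod_l\chi_l\Big|+\max_l|\log\chi_l|+\max_l|\log\chi_l'|.$$
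By (11) and $\rho(m)\ge c\log(2d)$, the first two terms contribute at most $C\sqrt{L/\log(2d)}$ to $\mathbb E\min\{1,\Delta(J)\}$.

The last term is present only if $0<b<m$. In that case $b$ and $d$ are divisible by the same powers of two, so $\rho(b)=\rho(d)$. We may assume $\log(2L)\le\rho(d)$, since the claim is otherwise trivial. Bernstein's inequality and a union bound then give $\mathbb E\max_l|\chi_l'-1|\le C\sqrt{\log(2L)/\rho(d)}$, which bounds the remaining contribution. $\square$

## E. Proof of Proposition 6

*Width.* Take $k=\lceil8/\alpha\rceil$ and $K=\lfloor(N-2d)/4\rfloor$. A layer uses at most $2(d+m)$ neurons for signal and pilot, and at most $2K$ for the reference. The three control steps use at most $2n$, $6$ and $2(d/k+2m)+6$ neurons, respectively. Since $n\le m\le\sqrt d$, the width is at most
$$2d+2K+2d/k+6\sqrt d+6.$$
If $\nu_0$ is large enough in terms of $\alpha$, this is at most $N$. We then also have $K\ge n$ and $K\ge N/C_\alpha$.

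*The ideal network.* Replace (4) by $\tilde{\mathbf v}=(1_{s>0}-1_{s'>0})\mathbf v$. The resulting ideal network does not depend on $M$. Almost surely, exactly one of $t,t'$ is positive, so $|s|=|s'|>0$. If $|s|>|\mathbf v|$ in every adjustment, the actual and ideal networks have the same signals. They also have the same Jacobian, because the derivatives of $s$ and $s'$ cancel in (4).

In the ideal network, each layer multiplies each block by a multiple of an orthogonal matrix. These multiples and the variables $s/M$ depend on the input only through $r_1$, whose law is the same for all unit inputs. Together with $r_1$ and $|\mathbf x^{(0)}|=1$, the multiples bound $|\mathbf v|$. There are finitely many adjustments. Hence, for any $\kappa$, one sufficiently large $M$ makes the two networks agree with probability at least $1-n^{-1/2}$, for every unit input. It remains to analyze the ideal network.

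*The control loop.* Round $i\ge0$ starts after layer $l_i=1+iT$. Put $y_i=2\log(|\mathbf p_{l_i}|/r_{l_i})$, so that $y_0=0$. During a round, every block is adjusted exactly once and in the same direction. By (5),
$$y_{i+1}=y_i-\kappa\operatorname{sign}(y_i+\eta_i)+\zeta_i,$$
where, with $q$ the measurement of round $i$,
$$\eta_i=2\log\frac q{|\mathbf p_{l_i}|}-2\log\frac{r_{l_i+1}}{r_{l_i}},\qquad\zeta_i=\sum_{l_i<l\le l_{i+1}}\log\chi_l-2\log\frac{r_{l_{i+1}}}{r_{l_i}}.$$
By rotation invariance of the $\mathbf w_j$, the pairs $(\eta_i,\zeta_i)$ are independent and identically distributed, and their law does not depend on $\kappa$. Let $\xi_i=|\eta_i|+|\zeta_i|$ and choose $\kappa=2(\mathbb E\xi_0^2)^{1/2}$. By (11) and $K\ge n$, we have $\kappa\le CT/\sqrt n$.

If $|y_i|>|\eta_i|$, the correction points towards zero. Therefore, in all cases,
$$|y_{i+1}|\le\max\{|y_i|-\kappa,\ |\eta_i|+\kappa\}+|\zeta_i|.$$
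By induction, $|y_i|\le2\kappa+w_i$, where $w_0=0$ and $w_{i+1}=(w_i+\xi_i-\kappa)_+$.

We bound $w_i$ by Kingman's argument [13]. The recursion is monotone and starts from zero, so the laws of the $w_i$ increase stochastically. Using $\mathbb E\xi_i\le\kappa/2$ and $\mathbb E(\xi_i-\kappa)^2\le\frac54\kappa^2$, we get
$$\mathbb Ew_i^2\le\mathbb Ew_{i+1}^2\le\mathbb E(w_i+\xi_i-\kappa)^2\le\mathbb Ew_i^2-\kappa\,\mathbb Ew_i+\tfrac54\kappa^2.$$
Thus $\mathbb Ew_i\le\frac54\kappa$, and $\mathbb E|y_i|\le4\kappa$ for every $i$.

*The Jacobian.* Let $i$ be maximal with $l_i\le L-1$. The ideal Jacobian is block diagonal, and each block is a multiple of an orthogonal matrix. From layer $2$ to layer $l_i$, every block is stretched by the same factor as the pilot, namely $|\mathbf p_{l_i}|/r_1$. Afterwards, it is adjusted at most once. Hence
$$\Delta(J)\le|y_i|+2\Big|\log\frac{r_{l_i}}{r_1}\Big|+\kappa+|\log\chi_1|+\sum_{l_i<l\le L}|\log\chi_l|.$$
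The last sum has at most $T$ terms. All terms other than the second therefore have total expectation at most $CT/\sqrt n\le C_\alpha\rho(d)^{-1/2}$.

With biases, the second term is zero. Without biases, (11) bounds its contribution to $\mathbb E\min\{1,\Delta(J)\}$ by $C\sqrt{L/K}\le C_\alpha\sqrt{L/N}$. Adding the probability, at most $n^{-1/2}$, that the actual and ideal networks differ completes the proof. $\square$
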